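\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\cond}{\stackrel{d}{\rightarrow}}
\newcommand{\conpr}{\stackrel{p}{\rightarrow}}

\begin{document}

\title{The root-$n$ limit of the empirical Mallows distance on a metric space, with an application to the bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

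\begin{abstract}
Let $1<r<\infty$, and take a sample of size $n$ from any population with finite $r$th moment on a complete separable metric space. We prove that $n^{1/2}$ times the Mallows (Wasserstein) distance of order $r$ between the empirical distribution and the population converges in distribution, in $[0,\infty]$, to a dual Sobolev norm of the Brownian bridge. The root-$n$ rate therefore holds exactly when this norm is finite. For $r=2$, the mean squared distance, multiplied by $n$, converges to half the mean effective resistance between two observations. For every $1<r<\infty$, the bootstrap statistic has the same limit as the original one. For $r=1$, under a finite first moment, we show that the Lipschitz ball is a Donsker class if and only if it is pregaussian.
\end{abstract}

\section{Introduction and main results}
\label{sec:intro}

The Mallows distance, or Wasserstein distance, measures the cost of transporting one distribution onto another. The speed at which an empirical distribution approaches its population in this distance depends strongly on the population. We determine which populations attain the rate $n^{-1/2}$ of the central limit theorem, and what the limit is.

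\begin{definition}
Let $(\X,\rho)$ be a complete separable metric space and let $1\le r<\infty$. Write $\cP_r$ for the Borel probability measures on $\X$ that integrate $\rho(x_0,\cdot)^r$ for some $x_0$. For $\nu,\nu'\in\cP_r$, put
\[
d_r(\nu,\nu')=\inf\bigl\{\E\rho(X,X')^r\bigr\}^{1/r},
\]
the infimum being over all couplings of $X\sim\nu$ and $X'\sim\nu'$.
\end{definition}

Throughout, $X_1,\ldots,X_n$ are independent with law $\mu\in\cP_r$, and $\hat\mu_n$ is their empirical distribution. We write $\nu f$ for $\int f\,d\nu$.

On the real line, \citet{SJ} showed that $d_2(\hat\mu_n,\mu)$ has order $n^{-1/4}$ for a nondegenerate population of finite support. They compared this with the root-$n$ limit theorem of \citet{CH}. That theorem assumes a positive continuous density which is monotone in the tails, a condition on the extreme observations, and
\begin{equation}\label{eq:J2}
\int \frac{F(x)\{1-F(x)\}}{F'(x)}\,dx<\infty,
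\end{equation}
where $F$ is the distribution function. Samworth and Johnson used the hazard function to examine which of these assumptions are needed. Other limit theorems on the line are given by \citet{dBGU} and \citet{BeF}. Necessary and sufficient conditions on the line were found by \citet{dBGM} for $r=1$, and by \citet{BL} for the bound $\E d_r^r(\hat\mu_n,\mu)=O(n^{-r/2})$. These results rest on formulae for $d_r$ in terms of distribution or quantile functions.

On more general spaces, \citet{TSM} and \citet{HKSM} obtain limits for $n^{1/2}d_r^r(\hat\mu_n,\mu)$. For $r>1$ this is the normalisation of the discrete case, and the limit is zero for every population with the root-$n$ rate. \citet{GKNR} prove a root-$n$ limit theorem after convolving both measures with a Gaussian kernel. Their limit is a dual Sobolev norm, as ours will be. See \citet{survey} for a survey. To our knowledge, no criterion or limit theorem for $n^{1/2}d_r(\hat\mu_n,\mu)$ with $r>1$ has been available for general populations, even in the plane.

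\begin{definition}
Let $\cL$ be the space of bounded Lipschitz functions on $\X$. For $f\in\cL$, let $L_\delta f(x)$ be the Lipschitz constant of $f$ on the open ball of radius $\delta$ about $x$, and let $|\nabla f|(x)=\lim_{\delta\downarrow0}L_\delta f(x)$. With $1/q+1/r=1$, put
\[
[f]=\Bigl(\int|\nabla f|^q\,d\mu\Bigr)^{1/q}\quad\text{if } r>1,\qquad [f]=\Lip(f)\quad\text{if } r=1,
\]
and $\cS_r=\{f\in\cL:[f]\le1\}$. Let $B$ be the $\mu$-Brownian bridge, that is, the centred Gaussian process on $L^2(\mu)$ with covariance $\mu(fg)-\mu f\,\mu g$. Define
\[
M_r=M_r(\mu)=\sup_{f\in\cS_r}|B(f)|\in[0,\infty].
\]
\end{definition}

Suprema of Gaussian processes are taken over a countable $L^2(\mu)$-dense subset, whose choice matters only on a null event. By the zero-one law and the integrability of Gaussian seminorms \citep{LT}, either $M_r=\infty$ almost surely or $M_r$ has moments of all orders. We call these cases $M_r=\infty$ and $M_r<\infty$.

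We prove the following for every $\mu\in\cP_r$.
\begin{enumerate}
\item For $1<r<\infty$, Theorem~\ref{thm:limit} gives
\[
n^{1/2}d_r(\hat\mu_n,\mu)\cond M_r\quad\text{in }[0,\infty],
\]
with convergence of $r$th moments. For $r=1$ it shows that $\cS_1$ is a Donsker class if and only if it is pregaussian, which \citet{GZ} proved for the bounded Lipschitz ball of the line. Theorem~\ref{thm:rate} gives a corresponding bound for every $n$ and every $r\ge1$.
\item For $r=2$, Theorem~\ref{thm:geom} gives
\[
\lim_{n\to\infty}n\,\E d_2^2(\hat\mu_n,\mu)=\tfrac12\,\E R(X_1,X_2)\in[0,\infty],
\]
where $R$ is effective resistance in $\X$ with conductivity $\mu$. On the line the right side is the integral in \eqref{eq:J2}. When it is finite, $M_2^2$ is a weighted sum of chi-squared variables.
\item For $1<r<\infty$, Theorem~\ref{thm:boot} shows that the bootstrap statistic also converges to $M_r$.
\end{enumerate}
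When $M_r=\infty$, these results say that the root-$n$ rate fails, but do not identify the slower rate.

The usual approach to such results bounds $d_r$ by a dual Sobolev norm of $\hat\mu_n-\mu$, after smoothing by a heat kernel if necessary; see \citet{AST}, \citet{Led}, and \citet{WZ} for occupation measures of diffusions. Here we have no kernel estimates, and the norm of $\hat\mu_n-\mu$ can be infinite although $M_r<\infty$ (Example~\ref{ex:laakso}). We use two ideas instead. The first is to smooth a sample using the optimal transport plan of a larger sample that contains it. This yields a recursion in the sample size. The second is that $M_r<\infty$ leaves room for at most one direction of differentiation at almost every point. This makes the dual norm uniformly convex for $r>1$, whatever the metric.

\section{Rates and limiting distributions for $d_r(\hat\mu_n,\mu)$}
\label{sec:limit}

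For a finite signed measure $\sigma$, let $\|\sigma\|_*=\sup_{f\in\cS_r}\sigma f$. If this is finite, then $|\sigma f|\le\|\sigma\|_*[f]$ for all $f\in\cL$. For $r=1$, the Kantorovich--Rubinstein theorem says that $d_1(\nu,\nu')=\|\nu-\nu'\|_*$. The next lemma takes its place for $r>1$, and references to the lemma when $r=1$ mean this identity. Part (a) is a form of inequalities of \citet{Pey} and \citet{Led}. We include the Hopf--Lax proof, following \citet{Kuw} and \citet{AGS}.

\begin{lemma}\label{lem:dual}
Let $1<r<\infty$ and $\nu,\nu'\in\cP_r$.
\begin{enumerate}
\item[(a)] If $\nu'\ge c\mu$ with $c>0$, then $d_r(\nu,\nu')\le r c^{-1/q}\|\nu-\nu'\|_*$. If also $\nu\ge c\mu$, the factor $r$ may be omitted.
\item[(b)] For $f\in\cL$ and $\delta>0$,
\[
|(\nu-\nu')f|\le \|L_\delta f\|_{L^q(\nu')}\,d_r(\nu,\nu')+2\|f\|_\infty\delta^{-r}d_r^r(\nu,\nu').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
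(a) For $\phi=\phi_0\in\cL$ and $t>0$, put $\phi_t(x)=\inf_w\{\phi(w)+\rho(x,w)^r/(rt^{r-1})\}$. Kantorovich duality gives $d_r^r(\nu,\nu')/r=\sup_\phi(\nu\phi_1-\nu'\phi_0)$. Only points with $\rho(x,w)\le C_\phi t$ matter in the infimum, so $\phi_t(x)$ is bounded and Lipschitz in $(t,x)$.

Fix $t,h>0$, and let $D(z)$ be a limit point of $\rho(z,w)$ along a minimising sequence for $\phi_t(z)$. Using this sequence in the infima for $\phi_t(y)$ and $\phi_{t+h}(z)$ gives
\begin{align*}
\phi_t(y)-\phi_t(z)&\le\rho(y,z)\,\{D(z)+\rho(y,z)\}^{r-1}t^{1-r},\\
\phi_t(z)-\phi_{t+h}(z)&\ge D(z)^r\{t^{1-r}-(t+h)^{1-r}\}/r.
\end{align*}
Let $y,z\to x$ and then $h\to0$. We obtain $|\nabla\phi_t|(x)^q\le-q\,\partial_t\phi_t(x)$ wherever the derivative exists.

Let $\theta$ be continuously differentiable and increase from $0$ to $1$ on $[0,1]$. Put $\nu_t=\nu'+\theta(t)(\nu-\nu')$, and suppose that $\nu_t\ge c_t\mu$. We may assume $\|\nu-\nu'\|_*<\infty$. For almost every $t$, Young's inequality gives
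\[
\frac{d}{dt}\nu_t\phi_t\le\theta'(t)\|\nu-\nu'\|_*[\phi_t]-\frac{c_t}{q}[\phi_t]^q
\le\frac1r\,\theta'(t)^rc_t^{1-r}\|\nu-\nu'\|_*^r.
\]
Integrate over $t$. For the first claim take $\theta(t)=1-(1-t)^r$ and $c_t=c(1-t)^r$. For the second take $\theta(t)=t$ and $c_t=c$.

(b) Integrate $|f(x)-f(x')|\le L_\delta f(x')\rho(x,x')+2\|f\|_\infty\delta^{-r}\rho(x,x')^r$ against an optimal coupling, and use H\"older's inequality.
\end{proof}

Write $a_n=\{\E d_r^r(\hat\mu_n,\mu)\}^{1/r}$. Then $a_n\to0$. Indeed, $d_r^r(\hat\mu_n,\mu)\to0$ almost surely, and it is dominated by the uniformly integrable sequence $2^{r-1}(\hat\mu_n+\mu)\rho(x_0,\cdot)^r$.

\begin{theorem}\label{thm:rate}
Let $1\le r<\infty$ and $\mu\in\cP_r$. For every $n$,
\[
\bigl\{\E d_r^r(\hat\mu_n,\mu)\bigr\}^{1/r}\le 13\,r\,(\E M_r^r)^{1/r}\,n^{-1/2}.
\]
\end{theorem}

The proof uses the following construction. Fix an integer $K\ge2$, put $m=Kn$, and let $Y_1,\ldots,Y_m$ be independent with law $\mu$. Choose measurably an optimal coupling of their empirical distribution with $\mu$ \citep[Corollary~5.22]{Vil}. Let $\mu_j$ be the conditional law of the second coordinate given that the first is $Y_j$. Then
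\begin{equation}\label{eq:cells}
\frac1m\sum_{j=1}^m\mu_j=\mu,\qquad \E\,\frac1m\sum_{j=1}^m\int\rho(Y_j,y)^r\,d\mu_j(y)=a_m^r.
\end{equation}
Independently of each other and of $Y$, choose $J_i$ uniformly from $\{(i-1)K+1,\ldots,iK\}$, for $i=1,\ldots,n$. The variables $Y_{J_i}$ are independent with law $\mu$, so we may take $X_i=Y_{J_i}$. Our smoothed sample is $\tilde\mu_n=n^{-1}\sum_i\mu_{J_i}$. Each index is selected with probability $1/K$, so \eqref{eq:cells} gives
\begin{equation}\label{eq:smooth}
\E d_r^r(\hat\mu_n,\tilde\mu_n)\le a_{Kn}^r.
\end{equation}

For later use we also split off a finite-dimensional part. Let $e_1,e_2,\ldots\in\cL$ be an orthonormal basis of the mean-zero functions in $L^2(\mu)$, continued by zeros if it is finite. Let $\Pi_k$ be the projection onto the span of $e_1,\ldots,e_k$, with $\Pi_0=0$. For fixed $k\ge0$, define
\begin{gather*}
M^{(k)}=\sup_{f\in\cS_r}|B(f-\Pi_kf)|,\qquad b_j=\sum_{l\le k}(\mu_je_l)\,e_l,\\
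v_j=\mu_j-\mu-b_j\mu,\qquad h_n=n^{-1/2}\sum_{i=1}^nb_{J_i}.
\end{gather*}
Here $h\mu$ denotes the measure with density $h$. If $M_r<\infty$, the variances of members of $\cS_r$ are bounded. Hence $h\mapsto\|h\mu\|_*$ is a continuous seminorm on the mean-zero functions in $L^2(\mu)$. In particular $\|v_j\|_*<\infty$, since $\mu_j\le m\mu$. Below, $\varepsilon_j$ denote independent random signs and $Z_j$ independent standard normal variables.

\begin{lemma}\label{lem:gauss}
Suppose $M_r<\infty$, and let $p\ge1$. Then
\begin{align}
\E\Bigl\|\sum_{i=1}^n\varepsilon_iv_{J_i}\Bigr\|_*^p&\le(\pi m/2)^{p/2}\,\E(M^{(k)})^p,\label{eq:signs}\\
\E\bigl\|n^{1/2}(\tilde\mu_n-\mu)-h_n\mu\bigr\|_*^p&\le(2\pi K)^{p/2}\,\E(M^{(k)})^p.\label{eq:rem}
\end{align}
Moreover, $\E\{\mu(h_ne_l)\}^2\le1$ for each $l$.
\end{lemma}

\begin{proof}
Condition on $Y$. For $f\in\cL$ put $g=f-\mu f-\Pi_kf$. Then $v_jf=\mu_jg$, so
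\[
\sum_j(v_jf)^2\le\sum_j\mu_j(g^2)=m\,\mu(g^2).
\]
Thus the covariance of the process $\sum_jZ_jv_jf$ is dominated, as a quadratic form, by that of $m^{1/2}B(f-\Pi_kf)$. On any finite set of functions, the second process is distributed as the first plus an independent centred Gaussian vector. Jensen's inequality therefore gives $\E\|\sum_jZ_jv_j\|_*^p\le m^{p/2}\E(M^{(k)})^p$. The indices $J_i$ are distinct and $\E|Z_j|=(2/\pi)^{1/2}$, so two more applications of Jensen's inequality give
\[
\E\Bigl\|\sum_{i\le n}\varepsilon_iv_{J_i}\Bigr\|_*^p\le\E\Bigl\|\sum_{j\le m}\varepsilon_jv_j\Bigr\|_*^p
\le(\pi/2)^{p/2}\,\E\Bigl\|\sum_{j\le m}Z_jv_j\Bigr\|_*^p.
\]
This proves \eqref{eq:signs}.

The measure in \eqref{eq:rem} is $n^{-1/2}\sum_iv_{J_i}$. The $v_{J_i}$ are independent, and their sum has mean $K^{-1}\sum_jv_j=0$. Symmetrisation, which costs a factor $2^p$, now gives \eqref{eq:rem}. Finally, for $l\le k$, the variable $\mu(h_ne_l)=n^{-1/2}\sum_i\mu_{J_i}e_l$ has mean zero and variance at most $m^{-1}\sum_j\mu_j(e_l^2)\le1$.
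\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We may assume $M_r<\infty$. Take $K=2$ and $k=0$. By Lemma~\ref{lem:dual}(a),
\begin{equation}\label{eq:split}
d_r(\hat\mu_n,\mu)\le d_r(\hat\mu_n,\tilde\mu_n)+r\|\tilde\mu_n-\mu\|_*.
\end{equation}
Hence \eqref{eq:smooth} and \eqref{eq:rem} give the recursion
\[
a_n\le a_{2n}+2\pi^{1/2}r\,(\E M_r^r)^{1/r}n^{-1/2}.
\]
Sum this over the sample sizes $n,2n,4n,\ldots$, using $a_{2^jn}\to0$ and $2\pi^{1/2}/(1-2^{-1/2})<13$.
\end{proof}

Repeated random halving is familiar in discrepancy theory \citep{Mat}. Here the signs multiply the measures $\mu_j$ rather than point masses. These measures average exactly to $\mu$, which is what permits the comparison with $B$. We now state the main result.

\begin{theorem}\label{thm:limit}
Let $\mu\in\cP_r$.
\begin{enumerate}
\item[(a)] If $1<r<\infty$, then, with limits in $[0,\infty]$,
\[
n^{1/2}d_r(\hat\mu_n,\mu)\cond M_r\qquad\text{and}\qquad n^{r/2}\,\E d_r^r(\hat\mu_n,\mu)\to\E M_r^r.
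\]
\item[(b)] If $r=1$, then $n^{1/2}d_1(\hat\mu_n,\mu)$ is bounded in probability if and only if $M_1<\infty$. The class $\cS_1$ is $\mu$-Donsker if and only if it is $\mu$-pregaussian. The conclusions of (a) hold for $r=1$ in that case, and also when $M_1=\infty$.
\end{enumerate}
\end{theorem}

Recall that $\cS_1$ is Donsker if $n^{1/2}(\hat\mu_n-\mu)$ converges weakly in $\ell^\infty(\cS_1)$ to a tight limit. It is pregaussian if $B$ has a version on $\cS_1$ that is bounded and uniformly continuous for the standard deviation pseudometric. We do not know whether $M_1<\infty$ implies this. The proof passes through the following condition.

\begin{condition}\label{cond:cont}
$M_r<\infty$, and $\E M^{(k)}\to0$ as $k\to\infty$.
\end{condition}

Section~\ref{sec:geom} shows that its second clause is redundant when $r>1$.

Let $H_k=\{\sum_{l\le k}c_le_l:\max_l|c_l|\le k\}$. For $h\in H_k$ put $\mu_{n,h}=(1+n^{-1/2}h)\mu$, which is a probability measure once $n$ is large in terms of $k$. Call a sequence $(\nu_n)$ of random elements of $\cP_r$ \emph{regular} if, for every $\eta>0$,
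\[
\lim_{k\to\infty}\limsup_{n\to\infty}\pr\Bigl(\inf_{h\in H_k}n^{1/2}d_r(\nu_n,\mu_{n,h})\ge\eta\Bigr)=0.
\]
This property depends only on the law of each $\nu_n$.

\begin{lemma}\label{lem:reg}
Under Condition~\ref{cond:cont}, the sequence $(\hat\mu_n)$ is regular.
\end{lemma}

\begin{proof}
Fix $K$, $k$ and $k'\ge k$. By Lemma~\ref{lem:gauss}, $h_n\in H_{k'}$ with probability at least $1-k/k'^2$. On this event, for large $n$, we have $\mu_{n,h_n}\ge\mu/2$, so
\[
n^{1/2}d_r(\hat\mu_n,\mu_{n,h_n})\le n^{1/2}d_r(\hat\mu_n,\tilde\mu_n)+2r\bigl\|n^{1/2}(\tilde\mu_n-\mu)-h_n\mu\bigr\|_*.
\]
By \eqref{eq:smooth}, Theorem~\ref{thm:rate} and \eqref{eq:rem}, the right side has mean at most
\[
13r(\E M_r^r)^{1/r}K^{-1/2}+2r(2\pi K)^{1/2}\,\E M^{(k)}.
\]
Choose $K$, then $k$, then $k'$ large, and apply Markov's inequality.
\end{proof}

The next lemma reduces the problem to finitely many test functions. Fix a sequence $f_1,f_2,\ldots$ that is $L^2(\mu)$-dense in $\cS_r$.

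\begin{lemma}\label{lem:finite}
Let $\nu_n,\nu_n'$ be random elements of $\cP_r$. Suppose that
\begin{enumerate}
\item[(i)] $\nu_n'g\conpr\mu g$ for every bounded Borel function $g$;
\item[(ii)] the finite-dimensional distributions of $n^{1/2}(\nu_n-\nu_n')$ on $\cL$ converge to those of $cB$, for some $c>0$;
\item[(iii)] if $M_r<\infty$, then both sequences are regular.
\end{enumerate}
Put $T_n=n^{1/2}d_r(\nu_n,\nu_n')$ and $T_{n,l}=n^{1/2}\max_{i\le l}|(\nu_n-\nu_n')f_i|$. Then, for every continuous $\psi:[0,\infty]\to\re$,
\begin{equation}\label{eq:finite}
\lim_{l\to\infty}\limsup_{n\to\infty}\E|\psi(T_n)-\psi(T_{n,l})|=0.
\end{equation}
In particular, $T_n\cond cM_r$ in $[0,\infty]$.
\end{lemma}

\begin{proof}
By uniform continuity, it suffices to take $\psi=\arctan$. For $r>1$, dominated convergence gives $\|L_\delta f_i\|_{L^q(\mu)}\to[f_i]\le1$ as $\delta\to0$. So Lemma~\ref{lem:dual}(b) and (i) show that $\pr(T_n\le t,\ T_{n,l}>t')\to0$ whenever $t<t'<\infty$. Applying this on a finite grid of values gives $\E\{\psi(T_{n,l})-\psi(T_n)\}_+\to0$ for each $l$.

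It remains to bound $\E\{\psi(T_n)-\psi(T_{n,l})\}_+$. By (ii), $T_{n,l}\cond c\max_{i\le l}|B(f_i)|$, and this limit increases to $cM_r$ with $l$. If $M_r=\infty$, the bound $\psi(T_n)\le\pi/2$ is therefore enough.

Suppose $M_r<\infty$, and let $\eta>0$. By (iii), there is $k$ such that for large $n$, with probability at least $1-\eta$, some $h,h'\in H_k$ satisfy
\[
n^{1/2}d_r(\nu_n,\mu_{n,h})<\eta,\qquad n^{1/2}d_r(\nu_n',\mu_{n,h'})<\eta.
\]
By Dini's theorem, choose $l$ so that $\|(h-h')\mu\|_*\le\max_{i\le l}|\mu\{(h-h')f_i\}|+\eta$ for all $h,h'\in H_k$. On the event just described, for large $n$, the second claim of Lemma~\ref{lem:dual}(a) gives
\[
T_n\le\|(h-h')\mu\|_*+3\eta.
\]
Also, Lemma~\ref{lem:dual}(b) gives $|n^{1/2}(\nu_n-\mu)f_i-\mu(hf_i)|\le2\eta$ for $i\le l$ and large $n$, and likewise for $\nu_n'$ and $h'$. Hence $T_n\le T_{n,l}+8\eta$ on this event. The same then holds for all larger $l$, and \eqref{eq:finite} follows.
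\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Apply Lemma~\ref{lem:finite} with $\nu_n=\hat\mu_n$ and $\nu_n'=\mu$. If $M_r=\infty$, it shows that $n^{1/2}d_r(\hat\mu_n,\mu)\to\infty$ in probability, so the moments also diverge.

Under Condition~\ref{cond:cont}, Lemmas~\ref{lem:reg} and~\ref{lem:finite} give convergence in distribution. For the moments, multiply \eqref{eq:split} by $n^{1/2}$, now with arbitrary $K$. The first term on the right has $L^r$ norm $O(K^{-1/2})$, uniformly in $n$. For fixed $K$ the second is bounded in $L^{2r}$, by \eqref{eq:rem}. Thus $n^{r/2}d_r^r(\hat\mu_n,\mu)$ is uniformly integrable. Part (a) now follows from Theorem~\ref{thm:geom}(a) below, whose proof uses no result of this section except Theorem~\ref{thm:rate}.

The first assertion of (b) follows from the case $M_1=\infty$ and Theorem~\ref{thm:rate}. A Donsker class is always pregaussian. Conversely, if $\cS_1$ is pregaussian, then $B$ is an integrable random vector in a separable subspace of $\ell^\infty(\cS_1)$. Its conditional expectation given $B(e_1),\ldots,B(e_k)$ is $B\circ\Pi_k$, so martingale convergence gives Condition~\ref{cond:cont}. Since $d_1$ is the $\ell^\infty(\cS_1)$ distance, Lemma~\ref{lem:reg} places $n^{1/2}(\hat\mu_n-\mu)$ near the compact set $\{h\mu:h\in H_k\}$ with high probability. This is asymptotic tightness, and the Donsker property follows.
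\end{proof}

If $1<r<\infty$ and $\hat\mu_n'$ comes from a second independent sample, Lemma~\ref{lem:finite} also gives the optimal matching limit $n^{1/2}d_r(\hat\mu_n,\hat\mu_n')\cond2^{1/2}M_r$.

\section{Effective resistance and the geometry of the population}
\label{sec:geom}

We now show that Condition~\ref{cond:cont} reduces to $M_r<\infty$ when $r>1$, and we compute the limit when $r=2$.

\begin{definition}
Take $r=2$. The effective resistance between $x$ and $y$ is
\[
R(x,y)=\sup_{f\in\cS_2}\{f(x)-f(y)\}^2\in[0,\infty].
\]
The energy $\mathcal{E}(f)$ of $f\in L^2(\mu)$ is the infimum of $\liminf_k[g_k]^2$ over sequences $g_k\in\cL$ converging to $f$ in $L^2(\mu)$.
\end{definition}

The formula for $R$ is Dirichlet's principle from electrical network theory. The function $R$ is lower semicontinuous, hence measurable. The functional $\mathcal{E}$ is the Cheeger energy \citep{Che,AGS}, and $\{\mathcal{E}\le1\}$ is the closure $\overline{\cS}_2$ of $\cS_2$ in $L^2(\mu)$. On a general metric space it need not be a quadratic form.

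\begin{theorem}\label{thm:geom}
Let $1<r<\infty$, $\mu\in\cP_r$ and $s=\max(r,q)$.
\begin{enumerate}
\item[(a)] If $M_r<\infty$, then $\E(M^{(k)})^s\to0$, so Condition~\ref{cond:cont} holds.
\item[(b)] If $r=2$, then $\E M_2^2=\frac12\E R(X_1,X_2)$ in $[0,\infty]$. When this is finite, $\mathcal{E}$ is a quadratic form with discrete spectrum $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$, and $M_2^2$ is distributed as $\sum_{j\ge1}Z_j^2/\lambda_j$.
\end{enumerate}
\end{theorem}

The proof follows three lemmas. Call $\mu$ \emph{thin} if its image under every bounded Lipschitz map $\varphi:\X\to\re^2$ is singular with respect to Lebesgue measure.

\begin{lemma}\label{lem:thin}
A compactly supported probability measure $\gamma$ on $\re^2$ with $M_1(\gamma)<\infty$ is singular. Consequently, $M_r(\mu)<\infty$ implies that $\mu$ is thin.
\end{lemma}

\begin{proof}
Suppose that $\gamma$ dominates $c$ times Lebesgue measure on a set $A$ of area $|A|>0$, where $c>0$. Let $W$ be white noise on $\re^2$. Adding an independent term $Z\,\gamma u$ to the $\gamma$-bridge gives a process with variance $\gamma(u^2)\ge c\int_Au^2$. By the Gaussian comparison used in Lemma~\ref{lem:gauss}, there is $\Lambda<\infty$ such that
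\begin{equation}\label{eq:Lambda}
\E\max_uW(u\I_A)\le\Lambda
\end{equation}
for every finite family of $1$-Lipschitz functions bounded by $1$.

For the uniform law on $Q=[0,1]^2$, the mean empirical $d_1$ distance has order $(\log n/n)^{1/2}$ \citep{AKT}. By Theorem~\ref{thm:rate}, that law has $M_1=\infty$. Its bridge is $W(u\I_Q)-W(\I_Q)\int_Qu$. So, given $T>0$, there is a finite family $\mathcal{U}$ of $1$-Lipschitz functions on $Q$, vanishing at its centre, with $\E\max_{\mathcal{U}}W(u\I_Q)>T$. For some $\eta>0$, this remains true when $Q$ is replaced by any subset of area at least $1-\eta$. Extend each $u\in\mathcal{U}$ to a $1$-Lipschitz function, bounded by $1$ and vanishing outside $(-1,2)^2$.

By Lebesgue's density theorem, for small dyadic $\ell$ there are at least $|A|/(2\ell^2)$ squares $y_0+\ell Q$ of the $\ell$-grid in which $A$ has density at least $1-\eta$. Keep at least a ninth of them, chosen so that their threefold enlargements have disjoint interiors. For each kept square take a function $\ell u\{(\cdot-y_0)/\ell\}$, with its own choice of $u\in\mathcal{U}$. Their sum is $1$-Lipschitz and bounded by $1$.

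Apply \eqref{eq:Lambda} to the family of all such sums. Discarding the noise outside the kept squares can only lower the expectation, by Jensen's inequality. Each square then contributes at least $\ell^2T$, by scaling. Hence $\Lambda\ge|A|T/18$ for every $T$, a contradiction.

For the last assertion, note that $u\circ\varphi\in\cS_r$ whenever $u$ and the bounded map $\varphi$ are $1$-Lipschitz.
\end{proof}

We use the following case of Corollary~1.12 of \citet{DR}. \emph{Let $\gamma$ be a finite measure on $\re^2$, and let $w_1,w_2\in L^1(\gamma;\re^2)$ be such that the distributional divergences of $w_1\gamma$ and $w_2\gamma$ are finite measures. Then $\gamma$ is absolutely continuous on the set where $w_1$ and $w_2$ are linearly independent.} This result was applied to Lipschitz charts of metric spaces by \citet{DMR}. The duality argument in the next lemma goes back to the tangent spaces of \citet{BBS}.

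\begin{lemma}\label{lem:normal}
Let $\gamma$ be a singular probability measure on $\re^2$, and let $1<q<\infty$. There are a Borel field $\nv$ of unit vectors and functions $u_k\in C_c^\infty(\re^2)$ such that $u_k\to0$ uniformly and $\nabla u_k\to\nv$ in $L^q(\gamma)$.
\end{lemma}

\begin{proof}
Let $\mathcal{D}$ consist of those $w\in L^r(\gamma;\re^2)$ for which the divergence of $w\gamma$ is a finite measure. By the result just quoted, any two members of $\mathcal{D}$ are linearly dependent $\gamma$-almost everywhere. Using a countable dense subset of $\mathcal{D}$, we obtain a Borel unit field $\nv$ such that $w\cdot\nv=0$ almost everywhere, for each $w\in\mathcal{D}$.

A continuous linear functional on $C_0(\re^2)\times L^q(\gamma;\re^2)$ is given by a finite signed measure and a field $w\in L^r(\gamma;\re^2)$. If it annihilates every pair $(u,\nabla u)$ with $u\in C_c^\infty$, then $w\in\mathcal{D}$, so it also annihilates $(0,\nv)$. The Hahn--Banach theorem completes the proof.
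\end{proof}

\begin{lemma}\label{lem:clarkson}
Let $\mu$ be thin, $1<r<\infty$ and $s=\max(r,q)$. If $\|\sigma\|_*$ and $\|\tau\|_*$ are finite, then
\begin{equation}\label{eq:clarkson}
\|\sigma\|_*^s+\|\tau\|_*^s\le\tfrac12\bigl(\|\sigma+\tau\|_*^s+\|\sigma-\tau\|_*^s\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Fix $f,g\in\cL$, put $\varphi=(f,g)$, and apply Lemma~\ref{lem:normal} to the image of $\mu$ under $\varphi$. For $\xi\in\re^2$ let $N_x(\xi)=|\nabla(\xi\cdot\varphi)|(x)$. This is Borel in $x$, and is a seminorm in $\xi$ bounded by $\Lip(\varphi)|\xi|$.

For $\chi\in\cL$, the functions $F_k=\xi\cdot\varphi+\chi\,(u_k\circ\varphi)$ belong to $\cL$ and converge uniformly to $\xi\cdot\varphi$. Freezing $\chi$ at $x$ and linearising $u_k$ at $\varphi(x)$ gives
\[
|\nabla F_k|(x)\le N_x\bigl(\xi+\chi(x)\nabla u_k(\varphi(x))\bigr)+\Lip(\chi)\|u_k\|_\infty.
\]
Letting $k\to\infty$, we find that every finite signed measure $\omega$ with $\|\omega\|_*<\infty$ satisfies
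\[
|\omega(\xi\cdot\varphi)|\le\|\omega\|_*\Bigl\{\int N_x\bigl(\xi+\chi(x)\nv(\varphi(x))\bigr)^q\,d\mu(x)\Bigr\}^{1/q}.
\]
Since $\cL$ is dense in $L^q(\mu)$, this holds for all bounded Borel $\chi$. Let $\chi(x)$ minimise the integrand among the first $j$ rationals in some enumeration, and let $j\to\infty$. The integrand decreases to $\bar N_x(\xi)^q$, where
\[
\bar N_x(\xi)=\inf_{t\in\re}N_x\bigl(\xi+t\,\nv(\varphi(x))\bigr).
\]
Now $\bar N_x$ is a seminorm on $\re^2$ that vanishes at $\nv(\varphi(x))$. It therefore equals $|\xi_1\alpha(x)+\xi_2\beta(x)|$ for Borel functions $\alpha,\beta$. Since $\bar N_x\le N_x$, we have $|\alpha|\le|\nabla f|$ and $|\beta|\le|\nabla g|$. We have shown that $|\omega(f\pm g)|\le\|\omega\|_*\|\alpha\pm\beta\|_{L^q(\mu)}$.

Let $s'=\min(r,q)$, the exponent conjugate to $s$. Clarkson's inequalities in $L^q(\mu)$ imply
\[
\tfrac12\bigl(\|\alpha+\beta\|_{L^q}^{s'}+\|\alpha-\beta\|_{L^q}^{s'}\bigr)\le\|\alpha\|_{L^q}^{s'}+\|\beta\|_{L^q}^{s'}\le[f]^{s'}+[g]^{s'}.
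\]
Writing $U$ for the right side of \eqref{eq:clarkson}, H\"older's inequality now gives
\[
\sigma f+\tau g=\tfrac12\{(\sigma+\tau)(f+g)+(\sigma-\tau)(f-g)\}\le U^{1/s}\bigl([f]^{s'}+[g]^{s'}\bigr)^{1/s'}.
\]
Take the supremum over $f,g$ with $[f]^{s'}+[g]^{s'}\le1$.
\end{proof}

It follows that if $\mu$ is thin and $\sigma,\tau$ are independent random measures of finite norm, with $\tau$ symmetric, then
\begin{equation}\label{eq:super}
\E\|\sigma\|_*^s+\E\|\tau\|_*^s\le\E\|\sigma+\tau\|_*^s.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:geom}]
(a) By Lemma~\ref{lem:thin}, $\mu$ is thin. Let $G_k=\sum_{l\le k}B(e_l)\,e_l\mu$, so that $G_kf=B(\Pi_kf)$. Jensen's inequality gives $\E\|G_k\|_*^s\le\E M_r^s$. For $k'>k$, \eqref{eq:super} gives
\[
\E\|G_{k'}-G_k\|_*^s\le\E\|G_{k'}\|_*^s-\E\|G_k\|_*^s.
\]
So $\E\|G_k\|_*^s$ increases to a finite limit $\kappa$. For each $f$ we have $G_{k'}f\to B(f)$ almost surely. By Fatou's lemma, $\E(M^{(k)})^s\le\kappa-\E\|G_k\|_*^s\to0$.

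(b) Write $\bar R=\frac12\E R(X_1,X_2)$. We may assume that at least one of $M_2$ and $\bar R$ is finite.

We first show that $\mu$ is thin. By Lemma~\ref{lem:thin}, we need only treat the case $\bar R<\infty$. Let $\gamma$ be the image of $\mu$ under a bounded $1$-Lipschitz map $\varphi:\X\to\re^2$. Let $V$ be the span of a finite family $\mathcal{U}$ of smooth $1$-Lipschitz functions on $\re^2$. Equip $V$ with the form $\int\nabla u\cdot\nabla v\,d\gamma$ plus $\eta$ times an arbitrary inner product, and take an orthonormal basis $(u_l)$. Every $u$ in the unit ball of $V$ has $u\circ\varphi\in\cS_2$, so
\[
\sum_l\{u_l(\varphi(x))-u_l(\varphi(y))\}^2\le R(x,y).
\]
Integrating gives $\sum_l\E B(u_l\circ\varphi)^2\le\bar R$. By the Cauchy--Schwarz inequality, on letting $\eta\downarrow0$, we get $\E\max_{\mathcal{U}}B(u\circ\varphi)^2\le\bar R$. Mollification then shows that $M_1(\gamma)<\infty$, so $\gamma$ is singular.

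Applying \eqref{eq:clarkson} to $(\sigma,\tau)$ and to $(\sigma+\tau,\sigma-\tau)$ gives the parallelogram law for $\|\cdot\|_*$. Hence
\[
[f]_0=\sup\{\sigma f:\|\sigma\|_*\le1\}
\]
is a Hilbertian seminorm on $\cL$, with $[f]_0\le[f]$. Furthermore,
\begin{equation}\label{eq:relax}
[f]_0\le1\quad\Longrightarrow\quad f\in\overline{\cS}_2\ \text{ and }\ \{f(x)-f(y)\}^2\le R(x,y).
\end{equation}
For the first claim, if $f\notin\overline{\cS}_2$, then separation in $L^2(\mu)$ gives $h$ with $\|h\mu\|_*\le1<\mu(hf)$. The second holds because $R(x,y)=\|\delta_x-\delta_y\|_*^2$. If $[f]_0=0$, then \eqref{eq:relax} applies to all multiples of $f$. Finiteness of either $M_2$ or $\bar R$ then forces $f$ to be constant on the support of $\mu$.

Choose a sequence in $\cS_2$ that is $L^2(\mu)$-dense and realises the supremum defining $R$ at every pair of points. This is possible because $\X\times\X$ has a countable base. Apply the Gram--Schmidt process for $[\cdot]_0$, discarding null vectors, to obtain orthonormal functions $g_l\in\cL$, which we centre so that $\mu g_l=0$. On the support of $\mu$, each member of the chosen sequence is a constant plus a finite sum $\sum c_lg_l$ with $\sum c_l^2\le1$. Conversely, \eqref{eq:relax} applies to every such sum. Therefore, for $x,y$ in the support,
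\[
R(x,y)=\sum_l\{g_l(x)-g_l(y)\}^2,\qquad\text{and}\qquad M_2^2=\sum_lB(g_l)^2\quad\text{a.s.}
\]
Taking expectations gives $\bar R=\sum_l\mu(g_l^2)=\E M_2^2$, so both are finite.

The map $(c_l)\mapsto\sum c_lg_l$ is thus Hilbert--Schmidt from $\ell^2$ to the mean-zero functions in $L^2(\mu)$, with dense range. The image of the unit ball, plus the constants, is $\overline{\cS}_2$. Let $\lambda_j^{-1/2}$ be the nonzero singular values of this map, and $\psi_j$ the corresponding orthonormal basis of mean-zero functions. Then $\mathcal{E}(f)=\sum_j\lambda_j\{\mu(f\psi_j)\}^2$ and $M_2^2=\sum_jB(\psi_j)^2/\lambda_j$.
\end{proof}

\begin{example}[The line]
Let $\X=\re$ and $1<r<\infty$. Let $F$ be the distribution function of $\mu\in\cP_r$, with almost-everywhere derivative $F'$, and let $\mathbb{B}$ be a standard Brownian bridge. With the convention $0/0=0$,
\[
M_r^r\stackrel{d}{=}\int\frac{|\mathbb{B}(F(x))|^r}{F'(x)^{r-1}}\,dx.
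\]
Indeed, functions $f$ whose derivative has compact support are $L^2(\mu)$-dense in $\cS_r$, and for these we may take $B(f)=-\int f'\,\mathbb{B}(F)\,dx$. Since $[f]^q\ge\int|f'|^qF'\,dx$, H\"older's inequality gives one bound. For the other, take $f'$ continuous, so that $[f]^q=\int|f'|^q\,d\mu$. On a bounded open interval such derivatives are dense in $L^q(\mu+dx)$. They therefore approximate any bounded function that vanishes on a Lebesgue null set carrying the singular part of $\mu$.

So $M_r<\infty$ exactly when $\int\{F(1-F)\}^{r/2}(F')^{1-r}\,dx<\infty$, which is the moment criterion of \citet{BL}. In particular, \eqref{eq:J2} alone is necessary and sufficient for $n^{1/2}d_2(\hat\mu_n,\mu)$ to have a finite limit law.
\end{example}

\begin{example}[Networks]
Let $\X$ be a finite connected metric graph, and let $\mu$ have a density $w$ that is continuous and positive on each closed edge. Then $R$ is the usual effective resistance when a length element $dx$ has resistance $dx/w$. For the uniform law on a circle of length one, points at distance $t$ have $R=t(1-t)$, so $n\,\E d_2^2(\hat\mu_n,\mu)\to1/12$.
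\end{example}

\begin{example}[Dimensions between one and two]\label{ex:laakso}
Suppose that $\X$ is compact and that balls of radius $\ell\le\operatorname{diam}\X$ have mass comparable to $\ell^d$, where $1<d<2$. Suppose also that each ball $A$ of radius $\ell$ satisfies $\int_A|f-f_A|\,d\mu\le C\ell\int_{CA}|\nabla f|\,d\mu$ for $f\in\cL$, where $f_A$ is the mean over $A$. \citet{Laa} constructed such spaces for every such $d$.

Let $P_j$ be conditional expectation with respect to the nested cubes of \citet{Chr} at scale $\ell_j$, a geometric sequence, and let $1<r<\infty$. The Poincar\'e inequality gives $\|P_{j+1}f-P_jf\|_{L^q}\le C\ell_j[f]$. The bridge averaged over cubes of generation $j+1$ has expected $L^r(\mu)$ norm $O(\ell_j^{-d/2})$. Hence $\E M_r\le C\sum_j\ell_j^{1-d/2}<\infty$, and the limit in Theorem~\ref{thm:limit}(a) is finite.

On the other hand, a bump $f$ of height one and radius $\ell$ about $X_1$ has $[f]^q=O(\ell^{d-q})$. So $\|\hat\mu_n-\mu\|_*=\infty$ for every $n$ when $q<d$. Thus Theorem~\ref{thm:limit}(a) cannot be deduced from a central limit theorem in $\ell^\infty(\cS_r)$.
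\end{example}

\section{Application to the bootstrap}
\label{sec:boot}

A confidence ball for $\mu$ in Mallows distance requires quantiles of $d_r(\hat\mu_n,\mu)$. The law of $M_r$ cannot be estimated by substituting $\hat\mu_n$ for $\mu$, because for $r>1$ every nondegenerate distribution of finite support has $M_r=\infty$. For the same reason one might expect resampling to fail: resamples come from a discrete population, for which \citet{SJ} found the slower rate $n^{-1/(2r)}$. Nevertheless, a resample of the original size gives the correct limit.

Let $\hat\mu_n^*$ be the empirical distribution of $n$ draws with replacement from $X_1,\ldots,X_n$, and let $\E^*$ denote expectation given $X_1,\ldots,X_n$.

\begin{theorem}\label{thm:boot}
Let $1<r<\infty$ and $\mu\in\cP_r$. For every continuous $\psi:[0,\infty]\to\re$,
\[
\E^*\psi\bigl(n^{1/2}d_r(\hat\mu_n^*,\hat\mu_n)\bigr)\conpr\E\psi(M_r).
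\]
In particular, the bootstrap is consistent whenever $n^{1/2}d_r(\hat\mu_n,\mu)$ is bounded in probability.
\end{theorem}

\begin{proof}
The conditional finite-dimensional distributions of $n^{1/2}(\hat\mu_n^*-\hat\mu_n)$ converge almost surely to those of $B$ \citep{BiF}. So it suffices to prove \eqref{eq:finite} for $\nu_n=\hat\mu_n^*$ and $\nu_n'=\hat\mu_n$. By Lemma~\ref{lem:finite}, Lemma~\ref{lem:reg} and Theorem~\ref{thm:geom}(a), we need only show that $(\hat\mu_n^*)$ is regular when $M_r<\infty$.

Use the construction of Section~\ref{sec:limit}. Let $(N_1,\ldots,N_n)$ be the multinomial resampling counts, independent of $Y$ and $J$, and put
\[
\tilde\mu_n^*=\frac1n\sum_iN_i\mu_{J_i},\qquad h_n^*=n^{-1/2}\sum_iN_ib_{J_i}.
\]
Since $\E N_i=1$, we have $\E d_r^r(\hat\mu_n^*,\tilde\mu_n^*)\le a_{Kn}^r$, as in \eqref{eq:smooth}. Given $Y$ and $J$, the coefficient $\mu(h_n^*e_l)$ has mean $\mu(h_ne_l)$ and variance at most $n^{-1}\sum_i\mu_{J_i}(e_l^2)$. Hence $\E\{\mu(h_n^*e_l)\}^2\le2$. It remains to bound
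\[
n^{1/2}(\tilde\mu_n^*-\mu)-h_n^*\mu=n^{-1/2}\sum_iN_iv_{J_i}.
\]

We use a standard multiplier argument for spaces of finite cotype \citep[cf.][Chapter~9]{LT}. Condition on $Y$ and $J$, and put $\Psi(S)=\E\|\sum_{i\in S}\varepsilon_iv_{J_i}\|_*^s$ for $S\subseteq I=\{1,\ldots,n\}$, where $s=\max(r,q)$. By \eqref{eq:super}, $\Psi$ is superadditive on disjoint sets. A random permutation of $I$ provides $\lfloor n/t\rfloor$ disjoint subsets of size $t$, each uniformly distributed. So the average of $\Psi$ over subsets of size $t$ is at most $2t\Psi(I)/n$.

The set $S_j=\{i:N_i\ge j\}$ is uniformly distributed given its size, and $\pr(N_1\ge j)\le1/j!$. Symmetrising the $n$ draws and applying the contraction principle gives
\begin{align*}
\E\Bigl\|\sum_i(N_i-1)v_{J_i}\Bigr\|_*&\le2\,\E\Bigl\|\sum_i\varepsilon_iN_iv_{J_i}\Bigr\|_*\\
&\le2\sum_{j\ge1}\{\E\Psi(S_j)\}^{1/s}\le2\Psi(I)^{1/s}\sum_{j\ge1}(2/j!)^{1/s}.
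\end{align*}
Now remove the conditioning. By \eqref{eq:signs} and \eqref{eq:rem}, there is a constant $C_r$, depending only on $r$, such that
\[
\E\bigl\|n^{1/2}(\tilde\mu_n^*-\mu)-h_n^*\mu\bigr\|_*\le C_rK^{1/2}\{\E(M^{(k)})^s\}^{1/s}.
\]
For fixed $K$, the right side tends to zero as $k\to\infty$, by Theorem~\ref{thm:geom}(a). The proof of Lemma~\ref{lem:reg} therefore applies with $\hat\mu_n^*$, $\tilde\mu_n^*$ and $h_n^*$ in place of $\hat\mu_n$, $\tilde\mu_n$ and $h_n$.
\end{proof}

\end{document}
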